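# A Convexity Proof of the Limit Theorem for Robust M-Estimators in Additive Single-Index Cointegrating Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Gao, Peng and Tu derive the limit distribution of robust M-estimators in additive single-index cointegrating models by smoothing the loss. We give a short proof of their main limit theorem, which concerns homogeneous link functions, without any smoothing.

Secant slopes turn the nonlinear regression exactly into a compact family of linear regressions. One quadratic approximation of this family then yields, by convexity, consistency of the global minimizer, all its rates and its limit law.

The theorem as printed inverts a matrix that is always singular, and it omits some hypotheses. We prove the corrected statement and show that none of the corrections can be dropped.

## 1 Introduction

Economic and financial series often combine stochastic trends with outliers. It is therefore natural to fit cointegrating regressions with the least absolute deviation (LAD), quantile or Huber loss. Dong, Gao, Peng and Tu (2023a), hereafter DGPT, do so for the model $y_t=m(x_t,z_t;\vartheta^0)+e_t$, where

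$$m(x,z;\vartheta)=\sum_{j=1}^{p_1}\gamma_{1j}g_{1j}(x^\top\theta_{1j})+\sum_{j=1}^{p_2}\gamma_{2j}g_{2j}(z^\top\theta_{2j}).\tag{1.1}$$

Here $x_t\in\mathbb R^{d_1}$ is integrated, $z_t=h(t/n,v_t)\in\mathbb R^{d_2}$ with $v_t$ stationary, and $\vartheta\in\mathbb R^p$ collects the $\theta_{ij}$ and $\gamma_{ij}$. The estimator $\widehat\vartheta$ is any measurable global minimizer, over a compact set $\Theta$, of

$$L_n(\vartheta)=\sum_{t=1}^n\rho\big(y_t-m(x_t,z_t;\vartheta)\big).\tag{1.2}$$

Theorem 4.1 of DGPT gives the limit law of $\widehat\vartheta$ when the $g_{1j}$ are homogeneous ($H$-regular). There are three difficulties: $\rho$ is not smooth, $L_n$ is not convex, and the coordinates of $\widehat\vartheta$ converge at different rates. Our proof rests on the identity

$$L_n(\vartheta)-L_n(\vartheta^0)=\Pi_n\big(D_n(\vartheta-\vartheta^0),\vartheta\big).\tag{1.3}$$

Here $D_n$ is the matrix of rates. The function $\Pi_n(\cdot,\vartheta)$ is the objective of a *linear* regression, whose regressors are the secant slopes of $m$ between $\vartheta^0$ and $\vartheta$. Letting the two arguments of $\Pi_n$ vary separately has three advantages.

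(i) The identity is exact on all of $\Theta$, so the links produce no Taylor remainders.

(ii) The loss enters only through its Lipschitz constant and two conditional moments, so it need not be smoothed.

(iii) $\Pi_n$ is convex in its first argument, so a local approximation controls the global minimizer. No separate consistency proof and no peeling argument are needed.

The printed theorem cannot be proved literally. Its matrix must be inverted on the tangent space of $\Theta$, a sign must be changed, and the joint law of its two score limits must be specified. Three hypotheses must also be added: identification, a moment envelope for the stationary links, and uniformity in $t$ of the curvature of the expected loss. Remark 4.1 and Section 5 show what fails without each change. We retain every convex Lipschitz loss, any number of indices and degrees, the dependence allowed by DGPT, and the global minimizer. Their Theorem 4.2, on integrable links, is a separate result that we do not treat.

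The smoothing approach of DGPT builds on Phillips (1995). It is also used in Dong et al. (2023b) and in the journal article of Dong, Zhou and Tu (2025); our comments on the statement refer only to the arXiv version. For nonlinear least squares with integrated regressors, see Park and Phillips (2001), Jin and Wang (2024) and Wang (2026). The last two obtain consistency and the limit law in separate steps, under predictable envelope conditions similar to ours. Oberhofer and Haupt (2016) treat nonlinear quantile regression under weak dependence.

Our ingredients have well-known sources. Pollard (1991) and Hjort and Pollard (1993) obtain consistency and the limit law together when the objective is convex in the parameter. Van de Geer (2007) replaces peeling by convexity. Separating the size of a deviation from its direction is the idea of the locally conic parametrization of Dacunha-Castelle and Gassiat (1997). We also use the integral remainder of Knight (1998), the treatment of Lipschitz criteria in van der Vaart (1998, Section 5.3), and the tangent approximation of Chernoff (1954) and Geyer (1994). Our contribution is to make the convexity method apply to the nonconvex, multi-rate problem (1.2), by way of (1.3) and Lemma A.3.

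Section 2 presents the method, Section 3 the assumptions, Section 4 the theorem and Section 5 the examples. Appendix A states three lemmas, and Appendix B proves the theorems. Appendix C states the standard limit results that we use, and Appendix D proves the lemmas. No result of DGPT is used.

Throughout, $\|\cdot\|$ is the Euclidean norm, $C$ is a constant that may change, and $\mathbb E_{t-1}=\mathbb E[\,\cdot\,|\mathcal F_{t-1}]$. Unmarked sums run over $1\le t\le n$.

## 2 Secant slopes and robust estimation

We first study a family of linear regressions, without reference to (1.1).

**Assumption 2.1.**

(a) *$\rho$ is convex and Lipschitz, with subgradient $\psi$.*

(b) *$e_t$ is $\mathcal F_t$-measurable and has a density $f_t\le C$ given $\mathcal F_{t-1}$. Moreover, $\mathbb E_{t-1}\psi(e_t)=0$ and $\mathbb E_{t-1}\psi^2(e_t)=a_1$.*

(c) *Let $\Psi_t(u)=\int\psi(e+u)f_t(e)\,de$. For some $a_2>0$, the modulus $\omega_t(\delta)=\sup_{0<|u|\le\delta}|\Psi_t(u)/u-a_2|$ satisfies $\sup_t\mathbb E\,\omega_t(\delta)\to0$ as $\delta\downarrow0$.*

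Since $\psi$ is bounded and monotone,

$$|\Psi_t(u)|\le C\int|\psi(e+u)-\psi(e)|\,de\le C|u|,\qquad\text{and hence}\quad\omega_t\le C.\tag{2.1}$$

The condition $\mathbb E_{t-1}\rho''(e_t)=a_2$ of DGPT means $\Psi_t'(0)=a_2$, so part (c) adds only uniformity in $t$. By dominated convergence, uniformity is automatic if the law of the random function $f_t$ does not depend on $t$. It also holds if $\int|f_t''|\le C$, because then $|\Psi_t''|\le C$. Unlike the rapid-decay condition of DGPT, part (b) allows Cauchy errors.

**Assumption 2.2.** *$K\subset\mathbb R^p$ is compact and convex. The vectors $X_t(\vartheta)$, $\vartheta\in K$, and the scalars $c_t$ are $\mathcal F_{t-1}$-measurable and may depend on $n$. They satisfy*

$$\|X_t(\vartheta)\|\le c_t,\qquad\|X_t(\vartheta)-X_t(\vartheta')\|\le c_t\|\vartheta-\vartheta'\|.$$

*With $\tau_n(R)=n^{-1}\sum c_t^2I(c_t>R)$, we have $\lim_{R\to\infty}\limsup_n\mathbb P(\tau_n(R)>\epsilon)=0$ for every $\epsilon>0$.*

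Splitting at $c_t=R$ shows that

$$n^{-1}\sum c_t^2=O_P(1),\qquad\max_{t\le n}c_t=o_P(\sqrt n).\tag{2.2}$$

Put $S_n(\vartheta)=n^{-1/2}\sum\psi(e_t)X_t(\vartheta)$ and $H_n(\vartheta)=n^{-1}\sum X_t(\vartheta)X_t(\vartheta)^\top$, and define

$$\begin{aligned}\Pi_n(\lambda,\vartheta)&=\sum\big[\rho\big(e_t-n^{-1/2}\lambda^\top X_t(\vartheta)\big)-\rho(e_t)\big],\\ Q_n(\lambda,\vartheta)&=-\lambda^\top S_n(\vartheta)+\tfrac{a_2}2\lambda^\top H_n(\vartheta)\lambda.\end{aligned}$$

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold.*

(1) *$S_n$ is tight in $C(K)$, and for every $M>0$,*

$$\sup_{\|\lambda\|\le M,\ \vartheta\in K}|\Pi_n(\lambda,\vartheta)-Q_n(\lambda,\vartheta)|\to_P0.$$

(2) *Let $\mathcal C\subset\{\|b\|=1\}\times K$ be compact. Suppose that $\sigma_n=\min_{(b,\vartheta)\in\mathcal C}b^\top H_n(\vartheta)b$ converges in distribution to an almost surely positive limit. If random $s_n\ge0$ and $(b_n,\vartheta_n)\in\mathcal C$ satisfy $\Pi_n(s_nb_n,\vartheta_n)\le0$, then $s_n=O_P(1)$.*

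**Remark 2.1.** The approximation is local in $\lambda$ but global in $\vartheta$. This is why part (2) does not require $\vartheta_n$ to be consistent.

## 3 Assumptions for model (1.1)

**Assumption 3.1.**

(i) *$x_t=x_{t-1}+\sum_{j\ge0}A_j\eta_{t-j}$ and $x_0=O_P(1)$. The $\eta_j$ are i.i.d. with mean zero and identity covariance, $\sum_jj\|A_j\|<\infty$, and $A=\sum_jA_j$ is nonsingular.*

(ii) *$v_t$ is stationary and ergodic, and $h(r,v)$ is measurable in $v$ and continuous in $r\in[0,1]$.*

(iii) *$x_t$ and $v_t$ are $\mathcal F_{t-1}$-measurable, and $(U_n,W_n)(r)=n^{-1/2}\sum_{t\le nr}(\psi(e_t),\eta_t)$ converges weakly to a Brownian motion $(U,W)$.*

These conditions are implied by Assumptions 3.1–3.3 of DGPT. Their mixing rate and their condition on the characteristic function of $\eta_0$ are not needed. Write $B=AW$ and $x_{nt}=x_t/\sqrt n$.

Let $K$ be the convex hull of $\Theta$. Let $G_1(x)$ be the maximum over $\vartheta\in K$ of the norm of the $\vartheta$-gradient plus the norm of the $\vartheta$-Hessian of the first sum in (1.1). Define $G_2(z)$ in the same way from the second sum.

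**Assumption 3.2.**

(i) *All $g_{ij}$ are $C^2$, and $g_{1j}(su)=s^{k_j}g_{1j}(u)$ for all $s>0$, where $k_j>0$.*

(ii) *The variables $G_2^2(h(r,v_1))$, $r\in[0,1]$, are uniformly integrable.*

Every nonconstant $H$-regular link of DGPT satisfies (i), because its order $\nu_j$ is continuous and multiplicative, hence a power. Part (ii) replaces their eighth-moment condition at $\vartheta^0$. If the $\dot g_{2j}$ and $\ddot g_{2j}$ are bounded, it follows from $\sup_r\mathbb E\|h(r,v_1)\|^{4+\epsilon}<\infty$.

Assign *degree* $k_j$ to the coordinates of $(\theta_{1j},\gamma_{1j})$, and degree $0$ to those of every $(\theta_{2j},\gamma_{2j})$. For $b\in\mathbb R^p$, let $b_{[k]}$ be the subvector of degree $k$. Let $\mathcal Z_r$ be the support of $h(r,v_1)$, and put $\mathcal D=\mathbb R^{d_1}\times\bigcup_r\mathcal Z_r$. Finally, write

$$Z(x,z)=\nabla_\vartheta m(x,z;\vartheta^0)=\big(Z_1(x)^\top,Z_2(z)^\top\big)^\top.$$

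**Assumption 3.3.**

(i) *$\vartheta^0\in\Theta=\prod_k\Theta_k$. Each $\Theta_k$ is compact and, near $\vartheta^0_{[k]}$, is a $C^1$ submanifold with tangent space $T_k$ at that point. Put $T=\prod_kT_k\ne\{0\}$.*

(ii) *If $\vartheta\in\Theta$ and $m(\cdot;\vartheta)=m(\cdot;\vartheta^0)$ on $\mathcal D$, then $\vartheta=\vartheta^0$.*

(iii) *If $b\in T$ and $b^\top Z=0$ on $\mathcal D$, then $b=0$.*

Part (i) covers interior points, the normalization $\|\theta_{ij}\|=1$, and known coefficients. We use it only through the two estimates

$$\operatorname{dist}(u,T_k)=o(\|u\|)\ \text{ for }\vartheta^0_{[k]}+u\in\Theta_k,\qquad\operatorname{dist}(\vartheta^0_{[k]}+u,\Theta_k)=o(\|u\|)\ \text{ for }u\in T_k,\tag{3.1}$$

as $u\to0$. Parts (ii) and (iii) are global and local identification. Without (iii), the inverse in the theorem below does not exist.

## 4 Asymptotic theory

Let $D_n$ multiply each coordinate of degree $k$ by $n^{(k+1)/2}$, and put $\widehat\Lambda=D_n(\widehat\vartheta-\vartheta^0)$. These are the rates of DGPT, since in their notation $\dot\nu_j(\sqrt n)\,n=\nu_j(\sqrt n)\sqrt n=n^{(k_j+1)/2}$. Define

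$$\mu(r)=\mathbb EZ_2(h(r,v_1)),\quad\Sigma=\int_0^1\mathbb E\big[(Z_2Z_2^\top)(h(r,v_1))\big]dr,\quad V_n=n^{-1/2}\sum\psi(e_t)Z_2(z_t),$$

$$\mathbf B=a_2\begin{pmatrix}\int_0^1Z_1(B)Z_1(B)^\top dr&\int_0^1Z_1(B)\mu^\top dr\\ \int_0^1\mu Z_1(B)^\top dr&\Sigma\end{pmatrix},\qquad\mathbf B_1=\begin{pmatrix}\int_0^1Z_1(B)\,dU\\ V\end{pmatrix},$$

where $V$ is specified below. For a matrix $F$, write $F_T^{-1}=J(J^\top FJ)^{-1}J^\top$, where the columns of $J$ form a basis of $T$.

**Theorem 4.1.** *Let Assumptions 2.1 and 3.1–3.3 hold.*

(1) *$\widehat\Lambda=O_P(1)$, the matrix $\mathbf B_T^{-1}$ exists almost surely, and $V_n\to_DN(0,a_1\Sigma)$.*

(2) *Along every subsequence on which the tight sequence $(U_n,W_n,V_n)$ has a weak limit $(U,W,V)$,*

$$\widehat\Lambda\to_D\mathbf B_T^{-1}\mathbf B_1.\tag{4.1}$$

*In particular, every limit law of $\widehat\Lambda$ has this form, with $V\sim N(0,a_1\Sigma)$.*

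(3) *Suppose also that $(\psi(e_t),\eta_{t+1})$ is an $\mathcal F_t$-martingale difference sequence with constant conditional covariance. Then (4.1) holds along the whole sequence, with $V=\int_0^1\mu\,dU+V^\perp$. Here $V^\perp\sim N\big(0,a_1(\Sigma-\int_0^1\mu\mu^\top dr)\big)$ is independent of $(U,W)$.*

The proof is in Appendix B.

**Remark 4.1.** DGPT write $\mathbf B^{-1}$ in (4.1). However, Euler's identity $u\dot g_{1j}(u)=k_jg_{1j}(u)$ gives

$$\theta_{1j}^{0\top}\big[\gamma^0_{1j}\dot g_{1j}(x^\top\theta^0_{1j})\,x\big]=k_j\gamma^0_{1j}\,g_{1j}(x^\top\theta^0_{1j}).$$

The coordinates of $Z_1$ are thus linearly dependent, and $\mathbf B$ is always singular. A normalization such as $\|\theta_{1j}\|=1$ must be imposed on the estimator too, and this leads to $\mathbf B_T^{-1}$. DGPT also attach a minus sign to the $\theta$-coordinates of $Z$. Our sign agrees with the linear special cases that they display.

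**Remark 4.2.** DGPT specify only the marginal law of $V$. Their assumptions do not determine its joint law with $(U,W)$, and the whole sequence need not converge (Example 5.4). Part (3) covers, for instance, i.i.d. pairs $(e_t,\eta_{t+1})$ independent of $\mathcal F_{t-1}$, with arbitrary dependence within each pair. Wang (2026, Theorem 2.1) obtains a similar split into a stochastic integral and an independent normal term.

## 5 Examples

Each example satisfies Assumptions 2.1, 3.1–3.3 and 3.4(i) of DGPT. Take $\rho(u)=|u|$, $p_1=p_2=d_1=d_2=1$, $g_{11}(u)=u$ and $\theta_{11}=1$, and let $x_t$ be a standard Gaussian random walk. Unless stated otherwise, $g_{21}(u)=u$, $\theta_{21}=1$, the $z_t$ are i.i.d. fair signs, the $e_t$ are i.i.d. with standard normal density $\phi$, and the three sequences are independent.

**Example 5.1 (identification).** Let $g_{21}$ be even, and let $\Theta$ be invariant under $\theta_{21}\mapsto-\theta_{21}$. Minimizers then come in pairs, and one can select an inconsistent sequence of them.

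**Example 5.2 (uniformity).** With $\epsilon_t=2^{-t}$, let the $e_t$ be independent with densities

$$f_t(u)=(1-\epsilon_t)\phi(u)+(1+\epsilon_t)\phi\big((1+\epsilon_t)u/\epsilon_t\big)\le2\phi(u).$$

Then $\mathbb E\rho''(e_t)=2f_t(0)=4\phi(0)$ for every $t$. But $\int|f_t-\phi|\le2\epsilon_t$ is summable, so replacing $f_t$ by $\phi$ changes the second sum in (B.2) below by at most $C\max_t|u_t|=o_P(1)$. Our proof therefore gives (4.1) with $a_2=2\phi(0)$. The true limit is twice the one predicted by $\mathbb E\rho''(e_t)$.

**Example 5.3 (envelope).** Let $\mathbb P(z_t=k)=2^{-k}$ for $k\ge1$, and let $g_{21}(u)=1+u+e^{u^2}\sin^2(\pi u)$. Let $(\theta_{21},\gamma_{21})$ range over $[3/4,5/4]^2$, with true value $(1,1)$. The model is identified, and $Z_2(z_t)=(z_t,1+z_t)^\top$ has all moments.

With probability tending to one, $\max_tz_t$ lies between $\frac12\log_2n$ and $2\log_2n$. If $n^{-1}\le|\theta_{21}-1|\le n^{-1/4}$, the residual at that observation has size at least $n^{-2}e^{c\log^2n}$ for some $c>0$. This exceeds $L_n(\vartheta^0)=O_P(n)$. Hence $\sqrt n(\widehat\theta_{21}-1)$ can have no weak limit other than zero, whereas the limit in (4.1) is nondegenerate.

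**Example 5.4 (subsequences).** For $k!\le t<(k+1)!$ with $k$ even, set $e_t=z_t\eta_{t+1}$. Keep independent normal errors at all other times. Given the past, $e_t$ is always standard normal. The predictable covariations of $U_n$ with $W_n$ and $V_n$ are normalized sums of the $z_t$ and tend to zero. By (C3) below, Assumptions 2.1 and 3.1–3.3 all hold.

Along $n=(k+1)!$ with $k$ of fixed parity, the two normalized coefficient errors converge to $a_2^{-1}\big(\int W\,dU/\int W^2,\ V\big)$, with $U$ independent of $(W,V)$. For odd $k$, the two coordinates are independent.

For even $k$, $\operatorname{cov}(V,W(r))=r\sqrt{2/\pi}$, so $\operatorname{cov}(V^2,\int W^2)>0$. Given $(W,V)$, the first coordinate is centred normal with variance $a_2^{-2}/\int W^2$. If it were independent of $V$, uniqueness of Laplace transforms would make $\int W^2$ independent of $V$. The two limit laws therefore differ.

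## 6 Conclusion

With homogeneous links, the objective function of the additive single-index model is the restriction of a function that is convex in the normalized estimation error. One quadratic approximation of that function gives the limit theory of the global robust estimator, and generalized functions are not needed.

## Appendix A. Lemmas

**Lemma A.1.** *Let $K'\subset\mathbb R^q$ be compact and convex. For each $\kappa\in K'$, let $\xi_{nt}(\kappa)$ be a martingale difference array. Suppose that, with $C$ nonrandom,*

$$\sum\|\xi_{nt}(\kappa)\|^2\le C,\qquad\sum\|\xi_{nt}(\kappa)-\xi_{nt}(\kappa')\|^2\le C\|\kappa-\kappa'\|^2.$$

*Then $\sum\xi_{nt}(\cdot)$ is tight in $C(K')$.*

**Lemma A.2.** *Let Assumptions 3.1 and 3.2 hold, and put $B_n(r)=x_{n,[nr]}$. Then $\sup_r\|B_n(r)-AW_n(r)\|\to_P0$. If $\alpha$ and $\beta$ are continuous and $|\beta|\le1+G_2^2$, then for each $s\in[0,1]$,*

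$$n^{-1}\sum_{t\le ns}\alpha(x_{nt})\beta(z_t)-\int_0^s\alpha(B_n(r))\,\mathbb E\beta(h(r,v_1))\,dr\to_P0.$$

Define the secant slope and its limiting Gram matrix by

$$X(x,z;\vartheta)=\int_0^1\nabla_\vartheta m\big(x,z;\vartheta^0+s(\vartheta-\vartheta^0)\big)\,ds,$$

$$H(\vartheta)=\int_0^1\!\!\int(XX^\top)\big(B(r),h(r,v);\vartheta\big)\,\mathbb P(v_1\in dv)\,dr.$$

Then $X(\cdot;\vartheta^0)=Z$ and $a_2H(\vartheta^0)=\mathbf B$. Let $\mathcal C$ be the closure of

$$\left\{\left(\frac{D_n(\vartheta-\vartheta^0)}{\|D_n(\vartheta-\vartheta^0)\|},\ \vartheta\right):\ n\ge1,\ \vartheta\in\Theta\setminus\{\vartheta^0\}\right\}.$$

This set is compact. By (3.1) and $D_1=I$, it contains $(b,\vartheta^0)$ for every unit vector $b\in T$.

**Lemma A.3.** *Under Assumptions 3.1–3.3, almost surely $b^\top H(\vartheta)b>0$ for all $(b,\vartheta)\in\mathcal C$.*

## Appendix B. Proofs of the main results

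**Proof of Theorem 2.1.** (1) Multiply $X_t$ and $c_t$ by the predictable indicator of $\{\sum_{s\le t}c_s^2\le Nn\}$. This preserves Assumption 2.2. By (2.2), for large $N$ it changes nothing outside an event of arbitrarily small probability. We may therefore assume that $n^{-1}\sum c_t^2\le C$. Since $\psi$ is bounded, Lemma A.1 shows that $S_n$ is tight.

Put

$$\Delta_t(u)=\rho(e_t-u)-\rho(e_t)+u\psi(e_t)=\int_0^u[\psi(e_t)-\psi(e_t-s)]\,ds.$$

Its conditional mean is $\bar\Delta_t(u)=-\int_0^u\Psi_t(-s)\,ds$. Both functions are nonnegative, vanish at zero, and are Lipschitz with a nonrandom constant. By the definition of $\omega_t$ and by (2.1),

$$\big|\bar\Delta_t(u)-\tfrac{a_2}2u^2\big|\le u^2\omega_t(|u|),\qquad\mathbb E_{t-1}\Delta_t^2(u)\le C|u|\bar\Delta_t(u)\le C|u|^3.\tag{B.1}$$

With $u_t=n^{-1/2}\lambda^\top X_t(\vartheta)$, we have

$$\Pi_n-Q_n=\sum\big[\Delta_t(u_t)-\bar\Delta_t(u_t)\big]+\sum\big[\bar\Delta_t(u_t)-\tfrac{a_2}2u_t^2\big].\tag{B.2}$$

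On $\{\|\lambda\|\le M\}\times K$, both $|u_t|$ and the Lipschitz constant of $u_t$ are at most $(1+M)c_t/\sqrt n$. The first sum in (B.2) is therefore tight by Lemma A.1. At each fixed point its variance is at most

$$C\,\mathbb E\sum|u_t|^3\le C\,\mathbb E\max_t|u_t|\to0,$$

by (B.1), (2.2) and bounded convergence. Tightness and pointwise convergence give uniform convergence to zero in probability.

By (B.1), splitting at $c_t=R$, the second sum is uniformly bounded by

$$M^2R^2\,n^{-1}\sum\omega_t(MR/\sqrt n)+CM^2\tau_n(R).$$

Let $n\to\infty$ and then $R\to\infty$, using Assumptions 2.1(c) and 2.2.

(2) The function $s\mapsto\Pi_n(sb_n,\vartheta_n)$ is convex and vanishes at zero. On the event $\{s_n>M\}$, part (1) therefore gives

$$0\ge\Pi_n(Mb_n,\vartheta_n)\ge-M\sup_K\|S_n\|+\tfrac{a_2}2M^2\sigma_n-o_P(1).$$

Hence $\limsup_n\mathbb P(s_n>M)\le\limsup_n\mathbb P\big(a_2M\sigma_n\le2\sup_K\|S_n\|+1\big)$. The right side tends to zero as $M\to\infty$. ∎

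**Proof of Theorem 4.1.** *Step 1: the identity.* Put $X_t(\vartheta)=X(x_{nt},z_t;\vartheta)$. The coordinates of $X$ of degree $k$ are homogeneous of degree $k$ in $x$. Thus

$$m(x_t,z_t;\vartheta)-m(x_t,z_t;\vartheta^0)=(\vartheta-\vartheta^0)^\top X(x_t,z_t;\vartheta)=n^{-1/2}[D_n(\vartheta-\vartheta^0)]^\top X_t(\vartheta),$$

which proves (1.3).

Assumption 2.2 holds with $c_t=G_1(x_{nt})+G_2(z_t)$. Indeed, $G_1$ is continuous, so $\max_tG_1(x_{nt})=O_P(1)$ by Lemma A.2. When this maximum is at most $R/2$,

$$\tau_n(R)\le4n^{-1}\sum G_2^2(z_t)\,I(G_2(z_t)>R/2).$$

By Assumption 3.2(ii), the mean of the right side tends to zero as $R\to\infty$, uniformly in $n$.

*Step 2: consistency and rates.* For fixed $\vartheta\in K$, each entry of $XX^\top$ is a product $\alpha(x)\beta(z)$ as in Lemma A.2. So the finite-dimensional laws of $H_n$ converge to those of $H$. Also, $H_n$ is Lipschitz with constant $2n^{-1}\sum c_t^2=O_P(1)$. Hence $H_n\to_DH$ in $C(K)$, and by Lemma A.3, $\sigma_n$ has an almost surely positive weak limit. That lemma also shows that $\mathbf B$ is positive definite on $T$.

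By (1.3), $\Pi_n(\widehat\Lambda,\widehat\vartheta)\le0$. Theorem 2.1(2) now gives $\widehat\Lambda=O_P(1)$.

*Step 3: the linear representation.* Write $q_n=Q_n(\cdot,\vartheta^0)$. If random points $\vartheta_n\in\Theta$ satisfy $D_n(\vartheta_n-\vartheta^0)=O_P(1)$, then $\vartheta_n\to_P\vartheta^0$. By (1.3), Theorem 2.1(1) and the tightness of $S_n$ and $H_n$ in $C(K)$,

$$L_n(\vartheta_n)-L_n(\vartheta^0)=q_n\big(D_n(\vartheta_n-\vartheta^0)\big)+o_P(1).\tag{B.3}$$

On $T$ we have $\lambda^\top H_n(\vartheta^0)\lambda\ge\sigma_n\|\lambda\|^2$. So, with probability tending to one, $q_n$ is minimized over $T$ at

$$\lambda^*=[a_2H_n(\vartheta^0)]_T^{-1}S_n(\vartheta^0)=O_P(1).$$

Let $\bar\lambda$ be the orthogonal projection of $\widehat\Lambda$ on $T$, and let $\vartheta^*$ be a point of $\Theta$ nearest to $\vartheta^0+D_n^{-1}\lambda^*$. Since $D_n$ is a scalar on each degree, (3.1) gives

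$$\bar\lambda=\widehat\Lambda+o_P(1),\qquad D_n(\vartheta^*-\vartheta^0)=\lambda^*+o_P(1).$$

The inequality $L_n(\widehat\vartheta)\le L_n(\vartheta^*)$ and (B.3) then yield

$$\tfrac{a_2}2\sigma_n\|\bar\lambda-\lambda^*\|^2\le q_n(\bar\lambda)-q_n(\lambda^*)\le o_P(1).$$

Therefore $\widehat\Lambda=\lambda^*+o_P(1)$.

*Step 4: the limit law.* The two blocks of $S_n(\vartheta^0)$ are $S_{1n}=n^{-1/2}\sum\psi(e_t)Z_1(x_{nt})$ and $V_n$. Applying (C4) to $Y_n(r)=\big(x_{n,[nr]+1},Z_1(x_{n,[nr]+1})\big)$ gives

$$(U_n,B_n,S_{1n})\to_D\Big(U,B,\int_0^1Z_1(B)\,dU\Big).$$

By Assumption 3.2(ii), Lemma A.2 and (C3), $V_n\to_DN(0,a_1\Sigma)$. This completes part (1).

All these quantities are jointly tight. In any joint limit, the limit of $S_{1n}$ is the same measurable function $\int_0^1Z_1(B)\,dU$ of $(U,W)$. By Lemma A.2, $a_2H_n(\vartheta^0)$ equals, up to $o_P(1)$, the matrix $\mathbf B$ with $B_n$ in place of $B$. Convergence of $(U_n,W_n,V_n)$ along a subsequence thus entails convergence of $(a_2H_n(\vartheta^0),S_n(\vartheta^0))$ to $(\mathbf B,\mathbf B_1)$. Step 3 gives part (2).

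For part (3), apply (C3) to $(\psi(e_t),\eta_{t+1},\psi(e_t)Z_2(z_t))$. Its conditional covariance is a fixed affine function of $Z_2(z_t)$ and $(Z_2Z_2^\top)(z_t)$, so Lemma A.2 verifies the hypothesis. The shift in the index of $\eta$ is negligible. The limit $(U,W,V(\cdot))$ is Gaussian, with $d\langle V,(U,W)\rangle=\mu\,d\langle U,(U,W)\rangle$. Hence $V^\perp=V(1)-\int_0^1\mu\,dU$ is uncorrelated with $(U,W)$, and so independent of it. Its covariance is $a_1\Sigma-a_1\int_0^1\mu\mu^\top dr$. ∎

## Appendix C. Preliminaries on martingales and weak convergence

**(C1)** (Burkholder; Hall and Heyde, 1980, Theorem 2.10.) For martingale differences $\xi_t$ and $a>1$, $\mathbb E|\sum\xi_t|^a\le C_a\mathbb E(\sum\xi_t^2)^{a/2}$.

**(C2)** (Kolmogorov–Chentsov; Kallenberg, 2002, Corollary 16.9.) Let $Y_n$ be continuous processes on $\mathbb R^q$ with $Y_n(0)$ tight. Suppose that $\mathbb E\|Y_n(\kappa)-Y_n(\kappa')\|^a\le C\|\kappa-\kappa'\|^{q+\delta}$ for some $a,\delta>0$. Then $Y_n$ is tight for uniform convergence on compact sets.

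**(C3)** (Jacod and Shiryaev, 2003, Theorem VIII.3.33.) Let $\xi_{nt}$ be a vector martingale difference array with $\|\xi_{nt}\|^2$ uniformly integrable. Suppose that $n^{-1}\sum_{t\le ns}\mathbb E_{t-1}\xi_{nt}\xi_{nt}^\top\to_P\Gamma(s)$ for each $s$, where $\Gamma$ is continuous and nonrandom. Then $n^{-1/2}\sum_{t\le ns}\xi_{nt}$ converges weakly to a continuous centred Gaussian process with independent increments and covariance $\Gamma(s)$.

**(C4)** (Kurtz and Protter, 1991, Theorem 2.2.) Let $U_n$ be martingales with $\sup_n\mathbb EU_n^2(1)<\infty$, and let $Y_n$ be càdlàg and adapted to the same filtrations. If $(Y_n,U_n)$ converges weakly to a continuous process $(Y,U)$, then $(Y_n,U_n,\int Y_n(r-)\,dU_n(r))$ converges weakly to $(Y,U,\int Y\,dU)$.

## Appendix D. Proofs of lemmas

**Proof of Lemma A.1.** Let $Y_n=\sum\xi_{nt}$. Extend it to $\mathbb R^q$ by composing with the nearest-point projection on $K'$, which is 1-Lipschitz. Then $\mathbb E\|Y_n(0)\|^2\le C$, and (C1) gives $\mathbb E\|Y_n(\kappa)-Y_n(\kappa')\|^{q+1}\le C\|\kappa-\kappa'\|^{q+1}$. Apply (C2). ∎

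**Proof of Lemma A.2.** As in Phillips and Solo (1992), write $x_t=x_0+A\sum_{s=1}^t\eta_s+\tilde w_0-\tilde w_t$, where $\tilde w_t=\sum_{j\ge0}(\sum_{i>j}A_i)\eta_{t-j}$. The sequence $\tilde w_t$ is stationary and square integrable, so $\max_{t\le n}\|\tilde w_t\|=o_P(\sqrt n)$. This proves the first claim. In particular, $\alpha(B_n)$ converges weakly to a continuous process, and its supremum norm is $O_P(1)$.

By uniform integrability we may truncate $\beta$ and assume that it is bounded. Divide $[0,s]$ into $N$ equal intervals. In both terms, replace the time arguments of $B_n$ and $h$ by the left endpoint of the interval containing them. The resulting difference tends to zero in probability, by the ergodic theorem on each interval.

The replacement error is at most $C$ times the modulus of continuity of $\alpha(B_n)$ at $1/N$, plus

$$\sup_r|\alpha(B_n(r))|\Big(n^{-1}\sum\delta_N(v_t)+\mathbb E\delta_N(v_1)\Big),\qquad\delta_N(v)=\sup_{|r-r'|\le1/N}|\beta(h(r,v))-\beta(h(r',v))|.$$

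By dominated convergence, $\mathbb E\delta_N(v_1)\to0$. The error thus vanishes in probability as $n\to\infty$ and then $N\to\infty$. ∎

**Proof of Lemma A.3.** For $\kappa=(b,\vartheta)\in\mathbb R^{2p}$, put

$$\varphi^\kappa(x,z)=b^\top X(x,z;\vartheta)=\varphi_0(z)+\sum_{k>0}\varphi_k(x),\qquad\varphi_k=b_{[k]}^\top X_{[k]}.$$

Since $m$ is $C^2$, this function is jointly $C^1$ in $(\kappa,x,z)$.

Suppose that $(b,\vartheta)\in\mathcal C$ and $b^\top H(\vartheta)b=0$. By Fubini's theorem and continuity in $r$, for almost every $v$ we have $\varphi^\kappa(B(r),h(r,v))=0$ for all $r$. By continuity in $z$,

$$\varphi^\kappa(B(r),z)=0\quad\text{for all }r\in[0,1],\ z\in\mathcal Z_r.\tag{D.1}$$

We show that, outside one null set that does not depend on $\kappa$, this forces $b=0$.

*(a) The gradient vanishes along the path.* Choose $\zeta_r\in\mathcal Z_r$ for each rational $r\in(0,1]$. Fix $N=2p+1$ distinct such rationals $r_i$. Consider the set of $(\kappa,\xi_1,\dots,\xi_N)\in\mathbb R^{2p+Nd_1}$ with

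$$\varphi^\kappa(\xi_i,\zeta_{r_i})=0,\qquad\nabla_x\varphi^\kappa(\xi_i)\ne0\qquad(i=1,\dots,N).$$

The $N$ equations have linearly independent differentials, so this set is a $C^1$ manifold of dimension $Nd_1-1$. Its projection on $\mathbb R^{Nd_1}$ is Lebesgue null. The vector $(B(r_i))_{i\le N}$ has a density and almost surely avoids the projection.

There are countably many choices of the $r_i$. So, almost surely, every $\kappa$ satisfying (D.1) has $\nabla_x\varphi^\kappa(B(r))=0$ at all but at most $N-1$ rationals. By continuity, this holds at every $r$.

*(b) Every $\varphi_k$ vanishes on $\mathcal D$.* For an open ball $O$, the event that $\sqrt jB(1/j)\in O$ for infinitely many $j$ has probability at least $\mathbb P(B(1)\in O)>0$. By Blumenthal's zero–one law, it has probability one. Taking rational balls shows that, almost surely, every $x\in\mathbb R^{d_1}$ is a limit point of $B(r)/\sqrt r$ as $r\downarrow0$.

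Suppose that $\ell$ is the least positive degree with $\varphi_\ell\not\equiv0$. By (a) and homogeneity,

$$\sum_{k\ge\ell}r^{(k-\ell)/2}\,\nabla\varphi_k\big(B(r)/\sqrt r\big)=0.$$

Letting $r\downarrow0$ along suitable sequences gives $\nabla\varphi_\ell\equiv0$. Since $\varphi_\ell(0)=0$, this is a contradiction. So $\varphi_k\equiv0$ for every $k>0$, and (D.1) then gives $\varphi_0=0$ on every $\mathcal Z_r$.

*(c) Identification.* Fix a degree $k$. By the definition of $\mathcal C$, $b_{[k]}$ is a limit of positive multiples of $(\vartheta^{(i)}-\vartheta^0)_{[k]}$, where $\vartheta^{(i)}\to\vartheta$ in $\Theta$.

If $\vartheta_{[k]}=\vartheta^0_{[k]}$, then $b_{[k]}\in T_k$ by (3.1), and $\varphi_k=b_{[k]}^\top Z_{[k]}$. Assumption 3.3(iii) gives $b_{[k]}=0$.

Otherwise $b_{[k]}=s(\vartheta-\vartheta^0)_{[k]}$ for some $s\ge0$. Then $\varphi_k=s[m(\cdot;\vartheta')-m(\cdot;\vartheta^0)]$, where $\vartheta'\in\Theta$ agrees with $\vartheta$ in degree $k$ and with $\vartheta^0$ elsewhere. Assumption 3.3(ii) gives $s=0$.

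Thus $b=0$, which contradicts $\|b\|=1$. ∎
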